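\documentclass[onecolumn,journal,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\DY}{\Delta_{\mathcal Y}}
\newcommand{\DZ}{\Delta_{\mathcal J}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{Weakly-Coupled Multi-Action Restless Bandits -- A Short Proof of Exponential Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a finite-horizon Markov decision process made of several groups of multi-action restless bandit processes under weakly coupled constraints. Fu, Moran and Ni\~no-Mora stated that, under any Lipschitz-limit family of policies, the state-action proportions converge to a deterministic trajectory, with deviation probabilities exponentially small in the system size. We give a self-contained proof of exponential convergence in two paragraphs. The trajectory is the only zero of a continuous function on a compact set, so a path far from it must violate one of its defining equations by a fixed amount. A coin-tossing bound makes this exponentially unlikely. No error is propagated through time, and no Lipschitz constant is used. The original hypothesis needs a correction, as two examples show. Our condition is necessary as well as sufficient, so the proof covers every case in which the original conclusion is true. It also yields the theorem in the authors' revised version.
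\end{abstract}

\section{Introduction}

\subsection{Overview and Motivation}

A \emph{restless multi-arm bandit (RMAB)} \cite{Whi88} is a collection of two-action Markov decision processes that share an activation budget. Fu, Moran and Ni\~no-Mora \cite{FMN26a} studied an extension, \emph{weakly coupled gangs (WCGs)}, with several types of processes, several actions and several constraints. The number of processes is proportional to a parameter $h$, which they call the \emph{size dimension}.

Their main result \cite[Theorems 1 and 2]{FMN26a} concerns the proportion of processes in each state and action. It asserts that the means of these proportions converge, and that a deviation of fixed size from the limit has probability at most $e^{-Ch}$. It assumes only a regularity property of the policies, and no non-degeneracy of the problem.

The argument occupies nine appendices. It embeds the system in continuous time with Poisson clocks, truncates and smooths the resulting differential equations, applies the averaging and large deviation theorems of \cite{FW12}, and then undoes these approximations. We show that it is enough to substitute the random path into the equations of the limit.

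\subsection{Main Results and Roadmap}

The paper makes three contributions.
\begin{enumerate}
\item We prove exponential convergence whenever the decisions follow a continuous rule (Theorem~\ref{thm:main}). The proof, in Appendix~\ref{app:main}, uses Markov's inequality, the bound $e^u\le 1+u+u^2$ for $|u|\le1$, and the fact that a continuous function attains its minimum on a compact set.
\item We show that this hypothesis is necessary (Proposition~\ref{prop:converse}). Every policy family that satisfies the conclusion of \cite[Theorem 2]{FMN26a} therefore falls under Theorem~\ref{thm:main}.
\item We relate this to the hypothesis of \cite{FMN26a}. Read literally, that hypothesis does not imply even convergence in probability (Proposition~\ref{prop:examples}). Its authors changed it in a later revision \cite{FMN26b}. Theorem~\ref{thm:LL} gives the original conclusion under their amendments, or with uniform convergence in place of their new Lipschitz condition. It also gives the revised theorem in full.
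\end{enumerate}

\subsection{Relations to the Literature}

Laws of large numbers for discrete-time mean-field models are well established \cite{LMM07,GG09}. Large deviation principles under continuity assumptions are known for related models; see \cite{Sal21}.

The closest earlier argument is that of Gast, Gaujal and Yan \cite{GGY23} for RMABs. Their Theorem 2 treats continuous rules, without a rate. Within the proof of their Theorem 3, they show that the process leaves a tube around the fluid trajectory with exponentially small probability. They bound the one-step noise by Hoeffding's inequality, choose a noise tolerance from the Lipschitz constants, derive a recursion for the accumulated error with a rounding term, and solve it by induction. This estimate adapts to WCGs and is the shortest earlier route known to us. We keep its first step and replace the other three by one appeal to compactness, which also removes the Lipschitz assumption. Their recursion gives an explicit exponent, whereas we obtain only the existence of one, as asserted in \cite{FMN26a,FMN26b}. We have examined the definitions and theorem statement of \cite{FMN26b}, but not its appendices, so our comparison of proofs is with \cite{FMN26a} and \cite{GGY23}.

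Neither of our two ingredients is new. The tail bound is a weak form of Hoeffding's inequality \cite{Hoe63}. The compactness step is the ``well-separated zero'' argument for the consistency of estimators \cite[Section 5.2]{vdV98}. It also appears in the study of randomly perturbed maps \cite{Kif88}, \cite[Lemma 3.6]{FS14}, and it is an elementary counterpart of the positivity of the action functional used in \cite{FMN26a}. Our contribution is to observe that these two steps make up the whole proof, and to identify the exact hypothesis.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:conv} states the theorem and its converse. Section~\ref{sec:LL} treats Lipschitz-limit families, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\section{The Problem}\label{sec:model}

We write $[n]=\{1,\dots,n\}$ and $[n]_0=\{0,\dots,n\}$, and $\norm{\cdot}$ is the maximum norm.

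\subsection{System Model}

There are $I$ gangs and a finite horizon $T$. Gang $i$ has $N_i$ bandit processes, with finite state space $S_i$, finite action space $A_i$ and transition probabilities $p_i(s,a,s')$. Put $N=\sum_iN_i$.

At each time $t\in[T]_0$, a \emph{policy} maps the states of all the processes to an action for each of them. Given the history up to and including these actions, the processes move independently. A process of gang $i$ in state $s$ that takes action $a$ moves to $s'$ with probability $p_i(s,a,s')$.

The WCG problem also has rewards and coupling constraints. These affect only which policy is chosen. Our results apply to feasible and infeasible policies alike, so we need no notation for them.

\subsection{State and Action Proportions}

Let $\mathcal Y$ be the set of gang-state pairs $(i,s)$, and $\mathcal J$ the set of gang-state-action triples $(i,s,a)$. Let $Y_{i,s}(t)$ and $Z_{i,s,a}(t)$ be the fractions of all $N$ processes that occupy $(i,s)$ and $(i,s,a)$ at time $t$. Then $Y(t)\in\DY$ and $Z(t)\in\DZ$, where $\DY$ and $\DZ$ are the compact sets of probability vectors on $\mathcal Y$ and $\mathcal J$ that give mass $N_i/N$ to each gang $i$.

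For $z\in\DZ$, define $\bar z\in\DY$ and $zP\in\DY$ by
\[
\bar z_{i,s}=\sum_{a}z_{i,s,a},\qquad (zP)_{i,s'}=\sum_{s,a}z_{i,s,a}\,p_i(s,a,s').
\]
We call $\bar z$ the \emph{marginal} of $z$. The marginal of $Z(t)$ is $Y(t)$.

\section{Fast Convergence in Size Dimension}\label{sec:conv}

\subsection{Asymptotic Regime}

Fix positive integers $N_i^0$ and let $N_i=hN_i^0$, where $h$ runs through any infinite set of positive integers. The sets $\DY$ and $\DZ$ do not depend on $h$. A \emph{policy family} specifies one policy for each $h$, and we write $Y^h(t)$ and $Z^h(t)$ for the resulting proportions. The initial states are deterministic, with $Y^h(0)\to y^0$. This includes the case $Y^h(0)=y^0$ of \cite{FMN26a}.

Numbers $q_h\ge0$ are \emph{exponentially small} if there are $C,H>0$ such that $q_h\le e^{-Ch}$ for all $h>H$. A finite sum of exponentially small sequences is exponentially small.

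A \emph{rule} $\pi$ is a sequence of continuous maps $\pi_t:\DY\to\DZ$, $t\in[T]_0$, such that $\pi_t(y)$ has marginal $y$. Its \emph{trajectory} $(y^\pi,z^\pi)$ is defined by the recursion
\begin{equation}\label{eq:fluid}
y(0)=y^0,\qquad z(t)=\pi_t(y(t))\quad(t\le T),\qquad y(t+1)=z(t)P\quad(t<T),
\end{equation}
and is thus the only solution of these equations.

\subsection{Fast Convergence Towards the Trajectory of a Rule}

The \emph{decision error} of a policy family relative to $\pi$ is
\[
D^h=\max_{t\in[T]_0}\norm{Z^h(t)-\pi_t(Y^h(t))}.
\]

\medskip\noindent\textbf{Following a rule:} \emph{The family follows $\pi$ if $\bbP\{D^h>\delta\}$ is exponentially small for every $\delta>0$.}\medskip

This condition can usually be checked without any probability. If a policy rounds $N\pi_t(y)$ to integers and then changes at most $o(h)$ actions, then $\bbP\{D^h>\delta\}=0$ for large $h$. For example, consider a one-gang RMAB in which $mN$ processes are activated by a priority order $1,2,\dots$ on the states, as in the Whittle index policy. Then $D^h=0$ for the rule that activates mass $\min\{y_s,(m-\sum_{s'<s}y_{s'})^+\}$ in state $s$.

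\begin{theorem}\label{thm:main}
Suppose that a policy family follows a rule $\pi$. For every $\epsilon>0$ there are $C,H>0$ such that, for all $h>H$,
\begin{equation}\label{eq:main}
\bbP\Bigl\{\max_{t\in[T]_0}\norm{Z^h(t)-z^\pi(t)}>\epsilon\Bigr\}\le e^{-Ch}.
\end{equation}
Moreover, $\lim_{h\to\infty}\bbE Z^h(t)=z^\pi(t)$ for every $t\in[T]_0$.
\end{theorem}
Appendix~\ref{app:main} contains the proof.

These are all the conclusions of \cite[Theorems 1 and 2]{FMN26a}, with the limit identified by \eqref{eq:fluid}. The next result shows that they hold in no other case.

\begin{proposition}\label{prop:converse}
Suppose that, for some deterministic $z(0),\dots,z(T)$ and every $\epsilon>0$, the probability $\bbP\{\max_t\norm{Z^h(t)-z(t)}>\epsilon\}$ is exponentially small. Then the family follows every rule that satisfies $\pi_t(\bar z(t))=z(t)$ for all $t$, and a linear rule of this kind exists.
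\end{proposition}
Appendix~\ref{app:converse} contains the proof. In particular, for a given rule $\pi$, the conclusion of Theorem~\ref{thm:main} holds if and only if the family follows $\pi$.

\section{Lipschitz-Limit Policy Families}\label{sec:LL}

\subsection{The Original and Revised Conditions}

Let $\DY^h$ be the lattice of those $y\in\DY$ for which $Ny$ has integer entries. For $y\in\DY^h$ with $y_{i,s}>0$, set
\[
\alpha^h_{i,s,a}(y,t)=\bbE\bigl[Z^h_{i,s,a}(t)\bigm|Y^h(t)=y\bigr]/y_{i,s}.
\]
In \cite{FMN26a}, the values at $y_{i,s}=0$ are taken from neighbouring lattice points, and $\alpha^h_{i,s,a}$ is extended by linear interpolation to a $[0,1]$-valued function on $\DY$. Put
\[
\pi^h_t(y)_{i,s,a}=y_{i,s}\,\alpha^h_{i,s,a}(y,t).
\]
We distinguish three properties of a policy family.
\begin{itemize}
\item It is \emph{Lipschitz-limit} if, for each $t\in[T]_0$, the functions $\alpha^h(\cdot,t)$ converge pointwise to a Lipschitz function.\footnote{The condition is printed for $t\in[T]$ in \cite{FMN26a}. Time $0$ must be included, since otherwise the first decision could oscillate with $h$.}
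\item It is \emph{voting} if, in every state of the system, $Z^h(t)$ is determined by $h$, $t$ and $Y^h(t)$. On $\DY^h$, the map $\pi^h_t$ is then this decision map, so that $Z^h(t)=\pi^h_t(Y^h(t))$.
\item It is \emph{equi-Lipschitz} if the maps $\pi^h_t$ have a common Lipschitz constant.
\end{itemize}
The first is the hypothesis of \cite{FMN26a}. The revision \cite{FMN26b} replaces it by the other two.\footnote{The revision keeps the name ``Lipschitz-limit'' for the third property. It imposes it on each coordinate only where $y_{i,s}>0$, which is equivalent by continuity. It also normalizes by $N_i$ instead of $N$, a fixed rescaling of coordinates, and defines $\alpha^h$ differently at $y_{i,s}=0$. The proof of Theorem~\ref{thm:LL} is unaffected by these conventions.}

The original hypothesis leaves two gaps. It controls $\alpha^h$ at each fixed $y$, although the process visits points that move with $h$. It also controls only the conditional mean of the decision. Each gap allows a counterexample.

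\begin{proposition}\label{prop:examples}
There are Lipschitz-limit families of each of the following kinds for which $Z^h(1)$ has no deterministic limit in probability:
\begin{enumerate}
\item a voting family;
\item an equi-Lipschitz family for which $\alpha^h$ converges uniformly.
\end{enumerate}
\end{proposition}
Appendix~\ref{app:examples} contains the two constructions.

\subsection{Fast Convergence for Voting Families}

Once both gaps are closed, the decision error tends to zero deterministically, and Theorem~\ref{thm:main} applies.

\begin{theorem}\label{thm:LL}
Consider a voting family.
\begin{enumerate}
\item Suppose that it is Lipschitz-limit, and that either $\alpha^h$ converges uniformly or the family is equi-Lipschitz. Then $z(t)=\lim_h\bbE Z^h(t)$ exists for all $t\in[T]_0$, and $\bbP\{\max_t\norm{Z^h(t)-z(t)}>\epsilon\}$ is exponentially small for every $\epsilon>0$.
\item Suppose only that it is equi-Lipschitz. Then $\bbP\{\max_t\norm{Z^h(t)-\bbE Z^h(t)}>\epsilon\}$ is exponentially small for every $\epsilon>0$.
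\end{enumerate}
\end{theorem}
Appendix~\ref{app:LL} contains the proof. Part 1 is the corrected form of \cite[Theorems 1 and 2]{FMN26a}, and part 2 is \cite[Theorem 1]{FMN26b}.

\section{Conclusions}\label{sec:concl}

Over a finite horizon, exponential convergence of a WCG process follows from a one-step tail bound and the uniqueness of the solution of \eqref{eq:fluid}. Some such tail bound is unavoidable: with $T=1$, two states and one action, the theorem is the exponential law of large numbers for coin tosses. The only requirement on the policies is that they follow a continuous rule, and this requirement is necessary.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix $\delta\in(0,1]$, $t<T$ and $(i,s)\in\mathcal Y$, and condition on the history up to and including the actions at time $t$. For each of the $N$ processes, let $W_n$ be the indicator that it occupies $(i,s)$ at time $t+1$, minus its conditional mean. The $W_n$ are conditionally independent and centred, with $|W_n|\le1$ and $\sum_nW_n=N\bigl(Y^h(t+1)-Z^h(t)P\bigr)_{i,s}$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the conditional mean of $e^{\pm\delta W_n/2}$ is at most $e^{\delta^2/4}$. Markov's inequality gives $\bbP\{\pm\sum_nW_n>N\delta\}\le e^{-N\delta^2/2}e^{N\delta^2/4}$. Summing over signs, pairs and times, we get
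\begin{equation}\label{eq:noise}
\bbP\Bigl\{\max_{t<T}\norm{Y^h(t+1)-Z^h(t)P}>\delta\Bigr\}\le 2T|\mathcal Y|\,e^{-N\delta^2/4}.
\end{equation}

For a path $(y,z)\in(\DY\times\DZ)^{T+1}$, let $\rho(y,z)$ be its largest violation of \eqref{eq:fluid}:
\[
\rho(y,z)=\max\Bigl\{\norm{y(0)-y^0},\ \max_{t\le T}\norm{z(t)-\pi_t(y(t))},\ \max_{t<T}\norm{y(t+1)-z(t)P}\Bigr\}.
\]
This function is continuous and vanishes only at $(y^\pi,z^\pi)$. Hence there is a $\delta\in(0,1]$ such that $\rho>\delta$ on the compact set of paths with $\max_t\norm{z(t)-z^\pi(t)}\ge\epsilon$. As soon as $\norm{Y^h(0)-y^0}\le\delta$, it follows from \eqref{eq:noise} that
\[
\bbP\Bigl\{\max_t\norm{Z^h(t)-z^\pi(t)}>\epsilon\Bigr\}
\le\bbP\{\rho(Y^h,Z^h)>\delta\}
\le\bbP\{D^h>\delta\}+2T|\mathcal Y|\,e^{-N\delta^2/4}.
\]
The first term is exponentially small by hypothesis, and the second because $N\ge h$. This proves \eqref{eq:main}. All coordinates lie in $[0,1]$, so \eqref{eq:main} gives $\norm{\bbE Z^h(t)-z^\pi(t)}\le\epsilon+e^{-Ch}$ for $h>H$. Since $\epsilon$ is arbitrary, the means converge to $z^\pi(t)$.
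\end{proof}

\section{Proof of Proposition~\ref{prop:converse}}\label{app:converse}

\begin{proof}
Each $z(t)$ lies in $\DZ$, because this set is closed. Let $\pi$ be a rule with $\pi_t(\bar z(t))=z(t)$ for all $t$. The function $g_t(w)=\norm{w-\pi_t(\bar w)}$ is continuous on $\DZ$ and vanishes at $z(t)$. Given $\delta>0$, choose $\epsilon>0$ such that, for every $t$, we have $g_t(w)\le\delta$ whenever $\norm{w-z(t)}\le\epsilon$. Since $D^h=\max_tg_t(Z^h(t))$,
\[
\bbP\{D^h>\delta\}\le\bbP\Bigl\{\max_t\norm{Z^h(t)-z(t)}>\epsilon\Bigr\},
\]
so the family follows $\pi$. For a linear rule, take $\pi_t(y)_{i,s,a}=y_{i,s}\,z_{i,s,a}(t)/\bar z_{i,s}(t)$ if $\bar z_{i,s}(t)>0$, and $\pi_t(y)_{i,s,a}=y_{i,s}/|A_i|$ otherwise.
\end{proof}

\section{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

\begin{proof}
Take one gang, whose index we omit, with $N=2h$, $T=1$ and no constraints. The states and actions are $0$ and $1$, and all transition probabilities equal $1/2$. Every process starts in state $0$, and the policy at time $0$ always chooses action $0$. The states at time $1$ are then independent fair coins. Let $B$ be the number of processes in state $1$ at that time.

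In both families, all processes take one common action $U\in\{0,1\}$ at time $1$, so that
\[
Z^h_{0,1}(1)+Z^h_{1,1}(1)=U.
\]
To rule out a deterministic limit, it is enough to show that $\bbP\{U=1\}\to1/2$. As $\alpha^h_{s,0}=1-\alpha^h_{s,1}$, regularity needs checking only for $\alpha^h_{s,1}(\cdot,1)$.

1) Let $U=1$ exactly when $h<B\le h+h^{3/4}$. This family is voting. Since $y_1=1/2$ is a lattice point, for large $h$ the interpolated function $\alpha^h_{s,1}(y,1)$ vanishes unless $1/2<y_1<1/2+h^{-1/4}$. Each fixed $y_1$ is eventually outside this interval. The pointwise limit is therefore $0$, and the family is Lipschitz-limit. By symmetry, $\bbP\{B>h\}=(1-\bbP\{B=h\})/2\to1/2$. By Chebyshev's inequality, $\bbP\{B>h+h^{3/4}\}\le h^{-1/2}/2$. Thus $\bbP\{U=1\}\to1/2$.

2) Let $U$ be the state of the first process at time $1$, so that $\bbP\{U=1\}=1/2$. By exchangeability, $\bbP\{U=1\mid Y^h(1)=y\}=y_1$. Hence $\alpha^h_{s,1}(y,1)=y_1$ at lattice points with $y_s>0$. Its extension is $1$-Lipschitz and lies within $1/N$ of $y_1$ everywhere. So $\alpha^h$ converges uniformly to a Lipschitz function, and the maps $\pi^h_t$ are $2$-Lipschitz.
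\end{proof}

\section{Proof of Theorem~\ref{thm:LL}}\label{app:LL}

\begin{proof}
Suppose first that, for each $t$, the maps $\pi^h_t$ converge uniformly to a continuous map $\pi_t$. Every $y\in\DY$ is a limit of lattice points $y^h\in\DY^h$, and $\pi^h_t(y^h)\in\DZ$ has marginal $y^h$. Passing to the limit shows that $\pi$ is a rule. Since the family is voting,
\[
D^h\le\max_t\sup_y\norm{\pi^h_t(y)-\pi_t(y)}\longrightarrow0.
\]
So the family follows $\pi$, and Theorem~\ref{thm:main} applies.

This proves part 1. Indeed, $\pi^h_t$ converges pointwise to a continuous map, and either of the two additional assumptions makes the convergence uniform on the compact set $\DY$.

For part 2, let $q_h$ be the probability in question. If it is not exponentially small, then $h^{-1}\log q_h\to0$ along a subsequence. By the Arzel\`a--Ascoli theorem, a bounded sequence of maps with a common Lipschitz constant on a compact set has a uniformly convergent subsequence. The first paragraph therefore applies along a further subsequence. For large $h$ in it, Theorem~\ref{thm:main} gives $\max_t\norm{\bbE Z^h(t)-z^\pi(t)}\le\epsilon/2$, and hence
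\[
q_h\le\bbP\Bigl\{\max_t\norm{Z^h(t)-z^\pi(t)}>\epsilon/2\Bigr\}\le e^{-Ch}.
\]
This contradicts $h^{-1}\log q_h\to0$.
\end{proof}

\end{document}
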